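# Divergence Functions, Statistical Models, and the Threshold α = 1/3

Claude

*Autonomous unpublished manuscript*

A divergence functional $\int d(p,q)\,d\mu$, evaluated on a parametric model, yields a divergence function of the parameters. We study which smooth functions arise in this way, exactly, near a given point. For a real analytic integrand $d$ that is symmetric or has distinct dual connections, there is a dichotomy. If the symmetrization of $d$ is locally a squared Hilbert distance, there are obstructions of arbitrarily high order. Otherwise realizability is decided by a Taylor polynomial of explicit degree, independent of the dimension, except on the boundary of a convex cone. As a consequence, an analytic Csiszár $f$-divergence reproduces *every* divergence function locally, on a regular family of probability distributions, if and only if

$$3f''(1)+2f'''(1)\neq0\quad\text{and}\quad 20f''(1)+36f'''(1)+9f''''(1)>0 .$$

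Amari's $\alpha$-divergence has this property exactly when $|\alpha|>1/3$. Zhang's $(\alpha,\beta)$-divergence has it exactly when $\alpha\ne0$ and $\alpha^2\beta^2+\frac12\beta(1-\beta)(1-\alpha^2)>\frac19$.

## 1 Introduction

A divergence function on an open subset of $\mathbf R^n$ is a smooth function $D(x,y)\ge0$ that vanishes exactly on the diagonal and whose metric $-\partial_{x^i}\partial_{y^j}D|_{y=x}$ is positive definite. Its third derivatives define a pair of dual connections (Eguchi, 1983). Most divergence functions used in statistics and learning come from inserting a model $p(\zeta;x)$ into a fixed functional:

$$D(x,y)=\int d\big(p(\zeta;x),\,p(\zeta;y)\big)\,d\mu(\zeta). \tag{1.1}$$

The integrand $d(p,q)=pf(q/p)$ gives the $f$-divergence $\mathcal F_f$ of Csiszár (1967). The choice $f''(t)=t^{(\alpha-3)/2}$ gives the $\alpha$-divergence (Amari & Nagaoka, 2000).

Zhang (2004) built a large class of such functionals from the convexity inequality. Write $\lambda=(1-\alpha)/2$ and $\bar\lambda=(1+\alpha)/2$. For a convex function $F$ and a representation $s=\rho(p)$, $t=\rho(q)$ of the densities, his integrand is

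$$d(s,t)=\frac{\lambda F(s)+\bar\lambda F(t)-F(\lambda s+\bar\lambda t)}{\lambda\bar\lambda}. \tag{1.2}$$

He singled out the measure-invariant family

$$\mathcal D^{(\alpha,\beta)}(p,q)=\frac1{\lambda\bar\lambda(1-r)}\int\Big(\lambda p+\bar\lambda q-(\lambda p^r+\bar\lambda q^r)^{1/r}\Big)d\mu,\qquad r=\frac{1-\beta}2, \tag{1.3}$$

where $(\alpha,\beta)\in[-1,1]^2$ and the boundary members are defined as limits. Each member induces the Fisher metric and the $\pm\alpha\beta$-connections. Zhang was looking for explicit, measure-invariant expressions for general divergence functions. This raises the question of how general the expressions are: for a given $d$, which functions $D$ have the form 1.1?

**1.1 Inverse Problems of Information Geometry.** Matumoto (1993) showed that every statistical manifold comes from some divergence function; see Ciaglia, Marmo, Pacelli, Schiavone, and Zampini (2026) for recent constructions. Lê (2005) showed that every compact statistical manifold comes from a statistical model; see also Ay, Jost, Lê, and Schwachhöfer (2017). In terms of equation 1.1, her theorem matches the derivatives of $D$ along the diagonal up to third order. It does not prescribe the higher derivatives, which enter statistics through the theory of yokes (Barndorff-Nielsen & Jupp, 1997), or the values of $D$.

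For $d=(s-t)^2$, the exact problem was solved by Schoenberg (1938): $D$ must be of negative type. Calabi (1953) expressed the analogous complex analytic condition through Taylor coefficients. The Jensen–Shannon divergence and several of its relatives are squared Hilbert distances (Fuglede, 2005; Hein & Bousquet, 2005), so they inherit Schoenberg's infinitely many inequalities. For the remaining functionals we know of no published general criterion.

This article gives a local one. Theorem 1 shows that outside the Hilbertian case all obstructions have bounded order, and that every smooth $D$ satisfying them strictly has the form 1.1 on a neighborhood of the given point. Theorem 2 identifies the $f$-divergences for which there is no obstruction. Corollary 1 divides the square of parameters in equation 1.3 accordingly.

The proof has two parts. Section 2 finds the linear inequalities obeyed by the Taylor coefficients of equation 1.1 and uses convex separation to match any finite number of coefficients. A similar duality for finite metric spaces appears in Andoni, Naor, and Neiman (2018). Section 3 removes the remainder by adding small oscillations, an idea that goes back to Nash (1954). The difficulty is that all weights must be positive, so unwanted terms cannot be subtracted.

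## 2 Constraints on Taylor Coefficients

**2.1 Models, Kernels, and Constraints.** Let $d$ be a divergence function on an open interval $I$, real analytic near the diagonal, and put

$$G(s,t)=-\partial_s\partial_t d(s,t).$$

We call $d$ *skew* if $G_s\ne G_t$ at some point of the diagonal, that is, if its dual connections differ. In sections 2 and 3, $d$ is assumed to be symmetric or skew. This covers equation 1.2 for analytic $F$ with $F''>0$, because there $G_s-G_t=-\alpha F'''$.

For a two-point function $E$ and a map $u$, write $E[u](x,y)=E(u(x),u(y))$. Also write $\Delta u=u(x)-u(y)$.

A *regular model* on a neighborhood $U$ of $0\in\mathbf R^n$ is a measure $\mu$ with a measurable family of smooth functions $u_\zeta:U\to I$. The functions are required to take values in one compact subinterval and to satisfy

$$\int\big(1+\|u_\zeta\|_{C^r(U)}\big)^r\,d\mu(\zeta)<\infty,\qquad r=0,1,2,\dots \tag{2.1}$$

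The *mass* of the model is the total mass of $\mu$. A germ $D$ at $(0,0)$ is *realizable* if $D=\int d[u_\zeta]\,d\mu$ near $(0,0)$ for some regular model. Sums and positive multiples of realizable germs are realizable. These notions are unchanged by a smooth change of the representation $u=\rho(p)$.

A *kernel* is a smooth germ at $(0,0)$ that vanishes on the diagonal together with its first derivatives. When $d$ is symmetric, we admit only symmetric kernels. The *$K$-jet* of a kernel is its Taylor polynomial of degree $K$ at $(0,0)$.

A *constraint* is a linear functional $\ell$ on kernels that depends only on a finite jet and satisfies

$$\ell(d[u])\ge0\quad\text{for every smooth germ }u:(\mathbf R^n,0)\to I .$$

Its *order* is the highest degree that it involves. Differentiation under the integral sign gives $\ell(D)\ge0$ for every realizable $D$. We call a kernel $D$ *admissible* if $\ell(D)>0$ for every nonzero constraint.

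Replacing $u(x)$ by $u(cx)$ and letting $c\to\infty$ shows that the leading homogeneous part of a constraint is a constraint. Let $\nu(d)$ be the supremum of the orders of the constraints for $n=1$. Positivity of the metric gives $\nu(d)\ge2$.

**2.2 The Quadratic Form of a Constraint.**

**Proposition 1.** *Symmetric polynomial kernels are spanned by the products $\Delta v\,\Delta w$. Antisymmetric polynomial kernels are spanned by the products $\Delta v\,\Delta w_1\,\Delta w_2$. Here $v,w,w_1,w_2$ are polynomials.*

**Proof.** A symmetric polynomial has the form $\sum(v(x)w(y)+w(x)v(y))$. If it vanishes on the diagonal, then $\sum vw=0$, and it equals $-\sum\Delta v\,\Delta w$.

Put $\{v,w\}=(v(x)+v(y))\Delta w$. These expressions span the antisymmetric polynomials, since $\{w,v\}-\{v,w\}=2(v(x)w(y)-w(x)v(y))$. Expansion gives

$$\begin{aligned}\{vw_1,w_2\}+\{vw_2,w_1\}-\{v,w_1w_2\}&=\Delta v\,\Delta w_1\,\Delta w_2,\\ \{v,w\}+\{w,v\}&=\{1,vw\}.\end{aligned} \tag{2.2}$$

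Modulo triple products, the first identity is the Leibniz rule. Hence every antisymmetric polynomial is congruent to some $\sum_i\{v_i,x^i\}$. The $x^i$-derivative of this sum on the diagonal is $2v_i$, so for a kernel all $v_i$ vanish. ◇

*Remark 2.2.1.* The second half is the standard computation of the first cyclic homology of a commutative algebra (Loday & Quillen, 1984).

**Proposition 2.** *Let $\ell$ be a constraint. On polynomials vanishing at $0$, put $\langle v,w\rangle=\ell(\Delta v\,\Delta w)$.*

*i. This form is positive semidefinite.*

*ii. If $d$ is skew and $v_1,v_2,v_3$ lie in its null space, then $\ell(\Delta v_1\Delta v_2\Delta v_3)=0$.*

*iii. If the form is zero, then $\ell=0$.*

**Proof.** At any $s\in I$,

$$d[s+\epsilon v]=\tfrac12\epsilon^2G\,(\Delta v)^2+\epsilon^3\big(k_1\Delta v\,\Delta(v^2)+k_2(\Delta v)^3\big)+O(\epsilon^4),$$

with constants $k_1$ and $k_2=(G_s-G_t)/12$. Applying $\ell$ and letting $\epsilon\to0$ proves part i.

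If $v$ is null, then $\langle v,v^2\rangle=0$, so $\epsilon^3k_2\,\ell((\Delta v)^3)+O(\epsilon^4)\ge0$ for both signs of $\epsilon$. Choose $s$ with $k_2\neq0$. Then $\ell((\Delta v)^3)=0$, and polarization proves part ii. Part iii now follows from proposition 1. ◇

**2.3 Constraints in One Variable.** Define the matrices

$$M_j(s)=\Big(\partial_s^a\partial_t^b\big(G(s,t)+G(t,s)\big)\big|_{t=s}\Big)_{0\le a,b<j}.$$

We call $d$ *Hilbertian* if $M_j(s)$ is positive semidefinite for all $j$ and $s$. This is Schoenberg's condition for $d(s,t)+d(t,s)$ to be locally a squared Hilbert distance, written in Taylor coefficients.

One more invariant is needed. With $L=\log G$, put $S=L_s+L_t$ and $T=L_s-L_t$ on the diagonal, and let $T'$ be the derivative along the diagonal. For $b\in\mathbf R$, set

$$\Theta_d(b;s)=9T^2b^2+(2ST-4T')\,b+T^2-4L_{st}, \tag{2.3}$$

$$\ell_b(E)=-\big(\partial_x^2\partial_y^2+b\,(\partial_x^3\partial_y-\partial_x\partial_y^3)\big)E(0,0). \tag{2.4}$$

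**Proposition 3.** *For $n=1$, the nonzero homogeneous constraints of degree $m\ge3$ are as follows, up to positive factors.*

*i. For odd $m$ there are none.*

*ii. For $m=2j\ge6$, the only candidate is $-\partial_x^j\partial_y^j$. It is a constraint if and only if $M_j(s)$ is positive semidefinite for all $s$.*

*iii. For $m=4$, they are the $\ell_b$ such that $\Theta_d(b;s)\le0$ for all $s$.*

**Proof.** Let $\ell$ be such a constraint, and write $\Delta_a=x^a-y^a$. By homogeneity, $x^a$ is null unless $2a=m$. Proposition 2(iii) gives part i. For $m=2j$ it gives $\ell(\Delta_j^2)>0$, while $\ell$ vanishes on all other products $\Delta_a\Delta_b$.

Let $j\ge3$. We first show, for skew $d$, that $\ell$ vanishes on antisymmetric kernels. Extend $\ell$ linearly to all polynomials and put $\theta_b=\ell(\{x^{m-b},x^b\})$. For positive $a,b,c$ with sum $m$, equation 2.2 gives

$$\ell(\Delta_a\Delta_b\Delta_c)=\theta_b+\theta_c-\theta_{b+c},\qquad\theta_a+\theta_{m-a}=\theta_m .$$

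By proposition 2(ii), the first expression vanishes when none of $a,b,c$ equals $j$. Taking $c=1$ and $b\le j-2$ yields $\theta_b=b\theta_1$ for $b\le j-1$. The triple $(j-1,j-1,2)$ yields $\theta_{j+1}=(j+1)\theta_1$. The second identity then gives $\theta_m=m\theta_1$, and so $\theta_b=b\theta_1$ for all $b$. Thus $\ell$ annihilates every triple product.

By proposition 1, $\ell$ is therefore a positive multiple of $-\partial_x^j\partial_y^j$, in both the skew and the symmetric case. Let $v=v_1x+v_2x^2+\cdots$, and let $A_a$ be the coefficient of $x^j$ in $v^a/a!$. The value of $\ell$ on $d[s+v]$ is a fixed positive multiple of $A^{\mathsf T}M_j(s)A$, where $A=(A_1,\dots,A_j)$.

Take $v_1=1$. Then $A_j=1/j!$, and for $a<j$ the number $A_a$ is $v_{j-a+1}/(a-1)!$ plus a polynomial in earlier coefficients. So $A$ ranges over the whole hyperplane $A_j=1/j!$. A quadratic form that is nonnegative on this hyperplane is positive semidefinite. This proves part ii.

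For $m=4$, the conditions $\ell(\Delta_1\Delta_3)=0$ and $\ell(\Delta_2^2)>0$ make $\ell$ a positive multiple of some $\ell_b$. Differentiating $-\partial_x\partial_y\,d[u]=G[u]\,u'(x)u'(y)$ gives

$$\begin{aligned}\ell_b(d[u])={}&G\,u''^2+\big(G_s+G_t+3b(G_s-G_t)\big)u'^2u''\\&+\big(G_{st}+b(G_{ss}-G_{tt})\big)u'^4 .\end{aligned} \tag{2.5}$$

This is a quadratic form in $(u'',u'^2)$ with $G>0$ and discriminant $G^2\Theta_d(b;s)$, which proves part iii. ◇

*Remark 2.3.1.* Proposition 3 determines $\nu(d)$. Since $M_j$ is a principal submatrix of $M_{j+1}$, the number $\nu(d)$ is infinite exactly when $d$ is Hilbertian. Otherwise it is even. Moreover, $\det M_2=-G^2\Theta_d(0;s)$. Hence $\nu(d)\le4$ if $\Theta_d(0;s)>0$ for some $s$, and $\nu(d)=2$ if and only if

$$\text{for every }b\in\mathbf R\text{ there is an }s\in I\text{ with }\Theta_d(b;s)>0. \tag{2.6}$$

**2.4 Several Variables.**

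**Proposition 4.** *Suppose $\nu(d)=2J<\infty$, and let $n$ be arbitrary.*

*i. Every constraint has order at most $2J$. Admissibility is an open condition on the $2J$-jet.*

*ii. If $v_1,\dots,v_k$ span the polynomials of degree at most $J$ vanishing at $0$, then $\sum(\Delta v_i)^2$ is admissible.*

*iii. For each $K\ge2J$, the $K$-jet of an admissible kernel is an interior point of the cone of $K$-jets of finite sums $\sum w_l\,d[u_l]$, with $w_l>0$ and polynomial $u_l$.*

**Proof.** Let $\ell$ be a constraint and $v$ a polynomial with $v(0)=0$. Then $E\mapsto\ell(E[v])$ is a constraint in one variable, so it annihilates $\Delta_{J+1}^2$. Thus $v^{J+1}$ is null for $\ell$. By polarization, every monomial of degree greater than $J$ is null.

If $\ell$ is homogeneous of degree greater than $2J$, the monomials of degree at most $J$ are null as well. The same is true if $\ell$ annihilates $\sum(\Delta v_i)^2$. In either case $\ell=0$ by proposition 2(iii). This proves the bound on the order and part ii. Openness follows because the constraints of unit norm form a compact set.

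The cone in part iii is convex and lies in the finite-dimensional space of $K$-jets of kernels. Its dual cone consists of the constraints. At any point outside its interior, the separation theorem provides a nonzero constraint with a nonpositive value. ◇

## 3 From Taylor Coefficients to Exact Identities

In sections 3.1 and 3.2 we assume $\nu(d)=2J<\infty$. We first construct one model whose divergence contains a product of many coordinates. Substituting trigonometric functions into it produces any desired oscillation. The unwanted terms either have half the frequency or are very small.

**3.1 A Building Block.** Put $N=8J$. Divide the coordinates of $z\in\mathbf C^N=\mathbf R^{2N}$ into four groups of $2J$, and let $\pi_1,\dots,\pi_4$ be the products over the groups. Define

$$P(z,z')=\operatorname{Re}\big\{\Delta\pi_1\,\Delta\pi_2\,\pi_3(z)\,\pi_4(z')\big\},\qquad Q(z,z')=\sum_v|\Delta v|^2,$$

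where $v$ runs over the monomials in $z,\bar z$ of degrees $1,\dots,J$. Let $N_0$ be their number. The kernel $P$ is homogeneous of degree $N>2J$.

Put $j(m)=\lceil\log_2m\rceil$, and choose $m_0$ so that

$$N\,(j(m)+1)^2\le m/2\qquad\text{for all }m\ge m_0. \tag{3.1}$$

Suppose $d$ is skew. By proposition 4, $Q+P$ is admissible, and there is a finite sum with positive weights and polynomial $u_l$ such that

$$\sum_l w_l\,d[u_l]=\Lambda,\qquad\Lambda=Q+P+\sum_{m\ge m_0}R_m. \tag{3.2}$$

Here $R_m$ is homogeneous of degree $m$, and the series converges near the origin because $d$ is analytic.

If $d$ is symmetric, we apply proposition 4 to the symmetrization of $Q+P$ and define $\Lambda$ by the same formula. The finite sum then equals $\frac12(\Lambda(z,z')+\Lambda(z',z))$.

The remainder vanishes to second order on the diagonal. By Taylor's formula in $z-z'$ and Cauchy's estimates, there is a constant $A$ with the following property. Each $R_m$ is a sum of terms

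$$\operatorname{Re}\big\{c\,\Delta v_1\,\Delta v_2\,v_3(z)\,v_4(z')\big\},\qquad\sum|c|\le A^m, \tag{3.3}$$

where $v_1,\dots,v_4$ are monomials in $z,\bar z$ whose degrees add up to $m$.

**3.2 Absorbing a Remainder.** For $\xi\in\mathbf Z^n$, let $|\xi|$ be the maximum norm, and put

$$e_\xi(x)=e^{i\xi\cdot x},\qquad h_\xi=|\Delta e_\xi|^2,\qquad H=\sum_{|\xi|\le J}h_\xi .$$

**Proposition 5.** *There are constants $K\ge 2J$ and $C$, depending only on $d$ and $n$, such that $2H+E$ is realizable for every kernel $E$ with zero $K$-jet. The model can be taken countable, with mass at most $C$.*

**Proof.** *Step 1: a norm.* A *wave of level $k\ge0$* is a function on $\mathbf R^n\times\mathbf R^n$ of the form

$$V=\operatorname{Re}\big\{\omega\,\Delta e_{\xi_1}\Delta e_{\xi_2}\,e_{\xi_3}(x)\,e_{\xi_4}(y)\big\},\qquad|\omega|=1,\quad|\xi_a|\le2J\cdot2^k .$$

The negative of a wave is a wave of the same level. Each $h_\xi=\Delta e_\xi\,\Delta e_{-\xi}$ is a wave.

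Fix $\epsilon_0\le1/2$ so small that the expansions of section 3.1 hold on the closed polydisc of radius $\epsilon_0$, the $u_l$ map that polydisc into $I$, and

$$N_0\epsilon_0^2+\sum_{m\ge m_0}(A\sqrt{\epsilon_0})^m\le\tfrac14. \tag{3.4}$$

Let $\epsilon_0,\epsilon_1,\dots$ be any sequence with $\epsilon_k/2\le\epsilon_{k+1}\le\epsilon_k$ and $\epsilon_k\to0$. It will be chosen in step 5. Put $W_{-1}=1$ and $W_k=(\epsilon_0\cdots\epsilon_k)^{-N}$. Then

$$W_{k+j}/W_k\le(2^j/\epsilon_k)^{Nj}\le\epsilon_k^{-Nj(j+1)}. \tag{3.5}$$

Let $\|E\|$ be the infimum of $\sum c_iW_{k_i}$ over all countable expansions $E=\sum c_iV_i$, where $c_i\ge0$ and $V_i$ is a wave of level $k_i$. This norm is countably subadditive, and $\sup|E|\le4\|E\|$.

*Step 2: producing one wave.* Let $V$ have level $k$. Write each $\xi_a$ as a sum of $2J$ integer vectors of norm at most $2^k$. Use the corresponding exponentials as the coordinates of a map $z:\mathbf R^n\to\mathbf C^N$, and multiply one coordinate by $\omega$. Then $P[z]=V$, so

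$$\epsilon_k^{-N}\Lambda[\epsilon_kz]=V+\epsilon_k^{-N}Q[\epsilon_kz]+\sum_{m\ge m_0}\epsilon_k^{m-N}R_m[z]. \tag{3.6}$$

The middle term is a nonnegative combination of functions $h_\xi$ with $|\xi|\le J2^k$. Its coefficients add up to at most $N_0\epsilon_k^{2-N}$. If $k\ge1$, these functions have level $k-1$, so the middle term has norm at most $N_0\epsilon_0^2W_k$. If $k=0$, they are summands of $H$, with total coefficient at most $N_0\epsilon_0^2W_0$.

By equation 3.3, $R_m[z]$ is a combination of waves of level $k+j(m)$ with total coefficient at most $A^m$. By equations 3.1 and 3.5, the last term of equation 3.6 has norm at most

$$\sum_{m\ge m_0}\epsilon_k^{m-N}A^mW_{k+j(m)}\le W_k\sum_{m\ge m_0}(A\sqrt{\epsilon_0})^m .$$

*Step 3: producing a summand of $H$.* Let $|\xi|\le J$ and $z=(e_\xi,0,\dots,0)$. Then $P[z]=0$, and the two monomials of degree one that survive in $Q[\delta z]$ contribute $2\delta^2h_\xi$. The terms of $\Lambda[\delta z]$ of degree $m\ge4$ in $\delta$ are combinations of waves of level $j(m)$. Hence

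$$\Big\|\frac{\Lambda[\delta z]}{2\delta^2}-h_\xi\Big\|\le\sum_{m\ge4}\delta^{m-2}(N_0+A^m)\,\epsilon_0^{-N(j(m)+1)^2}.$$

The right side tends to zero with $\delta$. Fix $\delta\le\epsilon_0$ making it less than $\frac14(2J+1)^{-n}$. This choice does not depend on $\epsilon_1,\epsilon_2,\dots$.

*Step 4: iteration.* Suppose $\|E\|<1$, and take an expansion with $\sum c_iW_{k_i}<1$. Apply step 2 to each wave and add the results with coefficients $c_i$. By equation 3.4, the sum equals

$$E+\sum_{|\xi|\le J}b_\xi h_\xi+E_1,\qquad0\le b_\xi\le1,\quad\|E_1\|\le\tfrac14 .$$

Add the functions of step 3 with coefficients $1-b_\xi$. We obtain

$$H+E=B+\tfrac12E^{(1)},\qquad\|E^{(1)}\|<1,$$

where $B$ is a countable positive combination of pullbacks of $\Lambda$. Put $B^{(0)}=B$, repeat the construction with $E^{(1)}$, and continue. The errors tend to zero uniformly, so

$$2H+E=\sum_{i\ge0}2^{-i}B^{(i)}. \tag{3.7}$$

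Now replace each $\Lambda$ by the finite sum in equation 3.2. If $d$ is symmetric, first symmetrize equation 3.7.

It remains to check that this model is regular. Its values lie in the images of the polydisc under the $u_l$. A wave of level $k$ and coefficient $c$ contributes functions of $C^r$ norm $O(2^{kr})$, with weights $w_l\,c\,W_k/W_{k-1}$. Since $\epsilon_k\to0$, the sequence $2^{kr^2}/W_{k-1}$ is bounded for each $r$. The integral in equation 2.1 for $B^{(i)}$ is therefore bounded independently of $i$, and the full model is regular. The mass of each $B^{(i)}$ is at most $\big(1+(2J+1)^n\delta^{-2}\big)\sum w_l$, which gives $C$.

*Step 5: choice of the sequence.* Choose $K\ge2J$ with $2^{K-2-2n}\ge2\epsilon_0^{-N}$, and let $E$ have zero $K$-jet. Near the origin, $x^a-y^a$ is a smooth multiple of $e^{ix^a}-e^{iy^a}$. Taylor's formula therefore gives

$$E=\sum_{a,b}(e^{ix^a}-e^{iy^a})(e^{ix^b}-e^{iy^b})\,E_{ab}(x,y),$$

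with smooth complex functions $E_{ab}$ whose $(K-2)$-jets vanish.

Multiply the $E_{ab}$ by a cutoff function of scale $\eta$ that equals 1 near the origin. Their $C^{K-2}$ norms become $O(\eta)$. Extend them periodically, expand in Fourier series, and take real parts. This gives a sum of waves equal to $E$ near the origin.

Assign each wave its least level, and let $a_k$ be the total coefficient at level $k$. Then

$$a_k=O\big(\eta\,2^{k(2n+2-K)}\big).$$

Fix $\eta$ so that $\sum a_k\epsilon_0^{-N(k+1)}<1/2$. By smoothness, $a_k$ decreases faster than every geometric sequence. So there are integers $0=k_0<k_1<\cdots$ with

$$\sum_{k\ge k_i}a_k\,(2^i/\epsilon_0)^{N(k+1)}<2^{-i-1}\qquad(i\ge1).$$

Put $\epsilon_k=2^{-i}\epsilon_0$ for $k_i\le k<k_{i+1}$. Since $W_k\le\epsilon_k^{-N(k+1)}$, we get $\sum a_kW_k<1$, and step 4 applies. In the symmetric case, symmetrization leaves the germ $2H+E$ unchanged. ◇

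**3.3 The Dichotomy.**

**Theorem 1.** *Let $d$ be real analytic near the diagonal, and either symmetric or skew. If $d$ is symmetric, consider only symmetric germs $D$. In every dimension the following hold.*

*i. If $d$ is Hilbertian, every divergence germ agrees to any prescribed finite order with one that is not realizable.*

*ii. If $d$ is not Hilbertian, then $\nu=\nu(d)$ is finite, and the constraints define a closed convex cone of $\nu$-jets with nonempty interior. A smooth divergence germ is realizable, by a countable model, if its $\nu$-jet is interior to this cone. It is not realizable if its $\nu$-jet is outside the cone.*

*iii. Every divergence germ is realizable if and only if condition 2.6 holds. In that case the model can be taken countable and of arbitrarily small mass.*

**Proof.** In case i, $-\partial_{x^1}^j\partial_{y^1}^j$ is a constraint for every $j\ge3$. Subtracting a large multiple of $((x^1)^j-(y^1)^j)^2$ from $D$ violates it and leaves the $(2j-1)$-jet unchanged.

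For part ii, remark 2.3.1 and proposition 4 show that $\nu$ is finite and that the interior of the cone is nonempty. The interior consists of the jets of admissible kernels. Let $D$ be admissible, and choose $t>0$ so that $D-2tH$ is admissible. With $K$ from proposition 5, proposition 4 gives a finite sum $B=\sum w_l\,d[u_l]$ with the same $K$-jet as $D-2tH$. Then

$$D=B+t(2H+E),$$

where $E$ has zero $K$-jet. Proposition 5 shows that $D$ is realizable. The last assertion of part ii was noted in section 2.1.

Condition 2.6 says that $\nu=2$. If it fails, there is a homogeneous constraint $\ell\neq0$ of degree $m>2$. Adding to $\sum(x^i-y^i)^2$ a polynomial kernel of degree $m$ on which $\ell$ is negative gives a divergence germ that is not realizable. If $\nu=2$, proposition 2 shows that each constraint pairs the metric with a positive semidefinite matrix. Every divergence germ is then admissible.

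To reduce the mass, put $D_\eta(x,y)=\eta^{-2}D(\eta x,\eta y)$. As $\eta\to0$, its $K$-jet tends to the quadratic part $D_0$ of $D$. Fix $t>0$ with $D_0-2tH$ admissible. By proposition 4(iii), a neighborhood of the $K$-jet of $D_0-2tH$ lies in the convex hull of the jets of finitely many finite sums. The construction above therefore realizes $D_\eta$ with mass bounded independently of small $\eta$. Scaling back realizes $D$ with mass $O(\eta^2)$. ◇

*Example 3.3.1.* For equation 1.2, $G=F''(\lambda s+\bar\lambda t)$. With $\psi=\log F''$ and $c=\alpha b$,

$$\Theta_d=(9c^2-2c+\alpha^2)\,\psi'^2+(4c-1+\alpha^2)\,\psi''.$$

For $\alpha=0$ this is $-\psi''$. Chen, Chen, and Rao (2008) showed that $\sqrt d$ is then a metric if and only if $\psi''\ge0$ everywhere. Thus an analytic symmetric Jensen difference on an interval either is a squared metric or realizes every symmetric divergence germ.

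## 4 Measure-Invariant Divergences

**4.1 Csiszár's $f$-Divergence.** Let $f$ be smooth and strictly convex on $(0,\infty)$ and analytic near 1, with $f(1)=f'(1)=0$ and $f''(1)=1$. Put $\phi(\tau)=e^{3\tau/2}f''(e^\tau)$ and

$$\alpha_f=2\phi'(0)=3+2f'''(1),\qquad\sigma_f=4\phi''(0)=9+16f'''(1)+4f''''(1).$$

The first number indexes the induced connection (Eguchi, 1983). For the $\alpha$-divergence, $\phi=e^{\alpha\tau/2}$, so $\alpha_f=\alpha$ and $\sigma_f=\alpha^2$.

**Theorem 2.** *The following are equivalent.*

*i. For every smooth divergence function $D$ in any dimension, each point has a neighborhood $U$ carrying a regular model of probability densities $p_x$ on a countable set such that*

$$D(x,y)=\mathcal F_f(p_x,p_y)\qquad\text{for all }x,y\in U .$$

*ii. Every divergence germ in one variable is realizable by a regular model of positive measures.*

*iii. $\alpha_f\ne0$ and $\sigma_f>1/9$.*

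*If $\mathcal F_f$ is symmetric, statements i and ii restricted to symmetric $D$ are each equivalent to $\sigma_f>0$.*

**Proof.** In the representation $s=\log p$, $t=\log q$, we have

$$d=e^sf(e^{t-s}),\qquad G=e^{(s+t)/2}\phi(t-s). \tag{4.1}$$

Hence $S=1$, $T=-\alpha_f$, and

$$\Theta_d(b;s)=9c^2-2c+\sigma_f,\qquad c=\alpha_fb. \tag{4.2}$$

If $\alpha_f=0$, the cubic Taylor term of every $d[u]$ is symmetric, so $(x-y)^2+(x-y)^3$ is not realizable. If $\alpha_f\ne0$, then $d$ is skew, and the minimum of equation 4.2 over $b$ is $\sigma_f-1/9$. Theorem 1(iii) shows that statements ii and iii are equivalent. For symmetric $d$, equation 4.2 is the constant $\sigma_f$, and the condition becomes $\sigma_f>0$.

Statement i implies statement ii. For the converse we must normalize the densities. Consider the divergence between Bernoulli distributions,

$$d_1(p,q)=pf(q/p)+(1-p)f\big((1-q)/(1-p)\big),\qquad0<p,q<1 .$$

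As $\epsilon\to0$, the function $\epsilon^{-1}d_1(\epsilon p,\epsilon q)$ tends to $pf(q/p)$, locally uniformly with all derivatives. So $d_1$ is skew if $d$ is skew, and it is clearly symmetric if $d$ is symmetric. The limit also shows that every constraint of $d_1$ is a constraint of $d$. Therefore $\nu(d_1)=2$.

By theorem 1(iii), $D=\sum w_i\,d_1[u_i]$ locally, with $\sum w_i<1$. Adding a constant function $u_0$ makes the total weight 1. Give the points $(i,0)$ and $(i,1)$ measure $w_i$ each, and put

$$p_x(i,0)=u_i(x),\qquad p_x(i,1)=1-u_i(x).$$

These are the required probability densities. ◇

We call $\mathcal F_f$ *universal* when statement i holds. In particular, the $\alpha$-divergence is universal exactly for $|\alpha|>1/3$. This range includes the Kullback–Leibler and $\chi^2$ divergences.

*Remark 4.1.1.* The obstruction can be written as a sum of squares. With $u=\log p$ and $c=\alpha_fb$, equation 2.5 becomes

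$$\ell_b(d[u])=p\,\Big\{\Big(u''+\frac{1-3c}2\,u'^2\Big)^2-\frac{9c^2-2c+\sigma_f}4\,u'^4\Big\}. \tag{4.3}$$

Suppose $\alpha_f\neq0$ and take $c=1/9$. Every one-parameter model that permits four differentiations under the integral sign satisfies

$$\ell_{1/(9\alpha_f)}(D)=\int p\,\Big\{\Big(u''+\frac{u'^2}3\Big)^2+\frac14\Big(\frac19-\sigma_f\Big)u'^4\Big\}\,d\mu .$$

For $0<|\alpha|<1/3$, no such model makes the $\alpha$-divergence equal to $(x-y)^2$, since the left side would be zero and the right side positive. At $\alpha=1/3$, the two-point measure $((1+x)^3,(1-x)^3)$ gives exactly $9(x-y)^2$. The same constant occurs in the inequality $\int v'^4/v^2\le9\int v''^2$ for positive periodic $v$; compare Lions and Villani (1995).

**4.2 The Two-Parameter Family.**

**Corollary 1.** *For $(\alpha,\beta)\in[-1,1]^2$, put*

$$\sigma(\alpha,\beta)=\alpha^2\beta^2+\tfrac12\beta(1-\beta)(1-\alpha^2).$$

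*i. $\mathcal D^{(\alpha,\beta)}$ is universal if and only if $\alpha\ne0$ and $\sigma(\alpha,\beta)>1/9$.*

*ii. $\mathcal D^{(0,\beta)}$ realizes every symmetric divergence germ if and only if $0<\beta<1$.*

*iii. The Hilbertian members are those with $\beta=0$ and those with $\alpha=0$ and $\beta\in[-1,0)\cup\{1\}$. Theorem 1(ii) applies to all other members.*

**Proof.** Differentiating the generator of equation 1.3 twice gives

$$\phi(\tau)=\big(\lambda e^{-r\tau/2}+\bar\lambda e^{r\tau/2}\big)^{\beta/r},$$

with limit $e^{\alpha\tau/2}$ at $\beta=1$. Hence $\alpha_f=\alpha\beta$ and $\sigma_f=\sigma(\alpha,\beta)$. If $\alpha\beta=0$, then $\phi$ is even and $d$ is symmetric. Parts i and ii follow from theorem 2.

Let $\phi_+$ be the even part of $\phi$. By equation 4.1, $M_j$ is congruent to the matrix with entries $(-1)^a\phi_+^{(a+b)}(0)$. Hamburger's theorem says that a sequence with positive semidefinite Hankel matrices is the moment sequence of a positive measure. Since $\phi_+$ is analytic on $\mathbf R$, it follows that $d$ is Hilbertian exactly when $\phi_+$ is the Fourier transform of a positive measure.

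If $\beta=0$ or $(\alpha,\beta)=(0,1)$, then $\phi_+=1$. If $\beta<0$ and $|\alpha|<1$, then $\phi$ is a positive multiple of $\cosh^{\beta/r}(r(\tau-\tau_0)/2)$, where $\tau_0=0$ exactly when $\alpha=0$. A negative power of $\cosh$ has a strictly positive Fourier transform, a multiple of the squared modulus of a gamma function. So the transform of $\phi_+$ has the sign of $\cos(\tau_0\omega)$, and it is nonnegative exactly when $\alpha=0$. In all remaining cases $\phi_+$ is unbounded. ◇

*Example 4.2.1.* For the Jensen difference of the Shannon entropy, $\beta=-1$ and $\sigma=2\alpha^2-1$. It is universal exactly when $|\alpha|>\sqrt5/3$.

*Example 4.2.2.* The members $\mathcal D^{(1/2,1/2)}$ and $\mathcal D^{(1/4,1)}$ induce the same metric and connections on every model. The first has $\sigma=5/32$ and is universal. The second has $\sigma=1/16$ and cannot produce $(x-y)^2$.

**4.3 Below the Threshold.** For one-parameter models and $0<\sigma_f\le1/9$, the cone of theorem 1(ii) is given by two inequalities. This range contains the $\alpha$-divergences with $0<|\alpha|\le1/3$. Define $\Theta_D$ from $D$ by equation 2.3.

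**Corollary 2.** *Suppose $\alpha_f\ne0$ and $0<\sigma_f\le1/9$, and put*

$$b_\pm=\frac{1\pm\sqrt{1-9\sigma_f}}{9\alpha_f}.$$

*A divergence germ $D$ in one variable is realizable by positive measures if $\Theta_D(b_\pm;0)<0$ for both signs. It is realizable only if $\Theta_D(b_\pm;0)\le0$ for both signs.*

**Proof.** By equation 4.2, $\nu=4$, and $\ell_b$ is a constraint exactly for $b$ between $b_-$ and $b_+$. If $D$ is realizable, so is $D[u]$ whenever $u(0)=0$. Equation 2.5 applied to $D$ then gives necessity.

That equation also shows that $\Theta_D(b;0)<0$ if and only if $\ell_b(D[u])>0$ whenever $u(0)=0$ and $(u',u'')\neq0$. This condition does not depend on the coordinate. For sufficiency we may therefore use arc length for the metric of $D$. The quantities attached to $D$ then satisfy $G=1$ and $S=0$ on the diagonal, and

$$\ell_b(D)=\tfrac94b^2T^2-\tfrac14\Theta_D(b;0).$$

Nonzero constraints of order two are positive on $D$, and there are none of order three. Let $\ell$ be a constraint with leading part $\ell_b$.

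Suppose $T\ne0$ at the origin, and choose $u$ with $u(0)=0$, $u'=-T/\alpha_f$, and $u''=-u'^2/2$. Then $u'(0)^{-2}d[u]$ has the same 3-jet as $D$, and $\ell$ is nonnegative on it. Equation 4.3 gives

$$\ell(D)\ge\ell_b(D)-(2\alpha_fb-\sigma_f)\,\frac{T^2}{4\alpha_f^2}.$$

For $T=0$ the same bound follows by letting $u'\to0$. The right side is affine in $b$ and equals $-\Theta_D(b_\pm;0)/4>0$ at the endpoints. Hence $D$ is admissible, and theorem 1 applies. ◇

## 5 General Discussion

A metric and a pair of connections describe a divergence only to third order. For an $f$-divergence, one further derivative decides whether it can produce every divergence function. Above the threshold, one fixed measure-invariant formula does so locally, and an arbitrary divergence can be studied as a divergence between probability distributions. Below the threshold, every model obeys differential inequalities that are invisible in its metric and connections alone.

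The fourth order also separates the two dualities distinguished by Zhang (2004). Both $\alpha\leftrightarrow-\alpha$ and $\beta\leftrightarrow-\beta$ exchange the dual connections. The first preserves $\sigma(\alpha,\beta)$ and hence universality. The second can destroy universality, as it does for $\mathcal D^{(1/2,1/2)}$.

The results are local. For $|\alpha|<1$, the functional $\mathcal D^{(\alpha,\beta)}$ is bounded on probability densities, so theorem 2 has no unrestricted global version. Theorem 1 does not decide the jets on the boundary of its cone, and it does not describe the realizable germs in the Hilbertian case. It also omits integrands whose asymmetry first appears beyond third order, although theorem 2 covers them when they are $f$-divergences.

## References

Amari, S., & Nagaoka, H. (2000). *Methods of information geometry*. Providence, RI: AMS.

Andoni, A., Naor, A., & Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure, 51*, 657–700.

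Ay, N., Jost, J., Lê, H. V., & Schwachhöfer, L. (2017). *Information geometry*. Cham: Springer.

Barndorff-Nielsen, O. E., & Jupp, P. E. (1997). Statistics, yokes and symplectic geometry. *Annales de la Faculté des Sciences de Toulouse, 6*, 389–427.

Calabi, E. (1953). Isometric imbedding of complex manifolds. *Annals of Mathematics, 58*, 1–23.

Chen, P., Chen, Y., & Rao, M. (2008). Metrics defined by Bregman divergences. *Communications in Mathematical Sciences, 6*, 915–926.

Ciaglia, F. M., Marmo, G., Pacelli, M., Schiavone, L., & Zampini, A. (2026). *A two-point approach to the inverse problem in information geometry*. arXiv:2608.16714.

Csiszár, I. (1967). Information-type measures of difference of probability distributions and indirect observations. *Studia Scientiarum Mathematicarum Hungarica, 2*, 299–318.

Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. *Annals of Statistics, 11*, 793–803.

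Fuglede, B. (2005). Spirals in Hilbert space: With an application in information theory. *Expositiones Mathematicae, 23*, 23–45.

Hein, M., & Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures. In *Proceedings of AISTATS 2005* (pp. 136–143).

Lê, H. V. (2005). *Monotone invariants and embeddings of statistical manifolds*. arXiv:math/0506163.

Lions, P.-L., & Villani, C. (1995). Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I, 321*, 1537–1541.

Loday, J.-L., & Quillen, D. (1984). Cyclic homology and the Lie algebra homology of matrices. *Commentarii Mathematici Helvetici, 59*, 565–591.

Matumoto, T. (1993). Any statistical manifold has a contrast function. *Hiroshima Mathematical Journal, 23*, 327–332.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics, 60*, 383–396.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society, 44*, 522–536.

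Zhang, J. (2004). Divergence function, duality, and convex analysis. *Neural Computation, 16*, 159–195.
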